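# A Short Proof of the Positive Cone Criterion for Over-Determined LASSO

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a matrix of full column rank, Duan *et al.* proved that the positive cone condition of Efron *et al.* holds if and only if the inverse Gram matrix is strictly diagonally dominant. Their proof rests on the preservation of diagonal dominance by Schur complements. We give a self-contained proof of a few lines, which uses one elementary inequality twice and needs no Schur complement, block inversion or induction. The same inequality recovers the known monotonicity of the LASSO path when the inverse Gram matrix is diagonally dominant. We also correct the boundary case of a related mutual coherence bound.**

***Index Terms*—LASSO, LARS, homotopy, positive cone condition, diagonal dominance, maximum principle.**

## I. Introduction

Let $\boldsymbol y\in\mathbb R^m$ be a signal and let $\boldsymbol A\in\mathbb R^{m\times n}$ have rank $n$. For $\lambda>0$, the least absolute shrinkage and selection operator (LASSO) returns the unique minimizer

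$$\boldsymbol u^*(\lambda)=\arg\min_{\boldsymbol u}\left\{\tfrac12\|\boldsymbol y-\boldsymbol A\boldsymbol u\|^2+\lambda\|\boldsymbol u\|_1\right\}.\tag{1}$$

As $\lambda$ decreases, the homotopy algorithm [2] tracks $\boldsymbol u^*(\lambda)$ by inserting indices into the support and removing them. Least angle regression (LARS) [1] only inserts. Efron *et al.* introduced the positive cone condition (PCC), under which no removal is needed ([1], Theorem 4).

The PCC involves every subset of columns and every choice of signs. Meinshausen *et al.* [3] observed that it is related to the diagonal dominance of $(\boldsymbol A^T\boldsymbol A)^{-1}$, and Tibshirani *et al.* [4] noted that it implies this dominance. Duan *et al.* ([5], Theorem 3) then proved that the PCC is equivalent to strict diagonal dominance of $(\boldsymbol A^T\boldsymbol A)^{-1}$.

The substantial implication goes from dominance to the PCC. The only earlier proof that we know, that of [5], shows that the inverse of every principal submatrix of $\boldsymbol A^T\boldsymbol A$ inherits dominance. It combines the block inversion formula, an entrywise estimate for the elimination of one index, and an induction on the eliminated indices. This inheritance is a classical property of Schur complements [6]; the later proof in [7] also proceeds by elimination and induction.

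In this paper, we bypass that property. We form a single correlation vector and examine its largest entry in absolute value. Examining a largest entry is an old device: it underlies the nonsingularity of strictly diagonally dominant matrices [8], Varah's bound [9] and the discrete maximum principle. Our contribution is the observation that it yields the PCC directly.

Section II proves the equivalence. Section III treats the link with mutual coherence, and Section IV concludes. The Appendix derives the monotonicity of the path. The proof of the equivalence depends on no other result of the paper.

## II. The Equivalence of the Positive Cone and Diagonally Dominant Conditions

Throughout, $\boldsymbol A$ has full column rank, $\boldsymbol G=\boldsymbol A^T\boldsymbol A$ and $\boldsymbol H=\boldsymbol G^{-1}$. For a nonempty set $S\subseteq\{1,\dots,n\}$, $\boldsymbol G_S$ denotes the principal submatrix of $\boldsymbol G$ indexed by $S$. It is positive definite, hence invertible.

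*The Positive Cone Condition (PCC) [1], [5]:* For every diagonal matrix $\boldsymbol B$ with diagonal entries $b_j=\pm1$ and every nonempty $S$, all row sums of $((\boldsymbol B\boldsymbol G\boldsymbol B)_S)^{-1}$ are positive.

*Definition 1:* The margin of row $i$ of $\boldsymbol H$ is

$$\delta_i=h_{ii}-\sum_{j\ne i}|h_{ij}|.$$

We call $\boldsymbol H$ diagonally dominant (DD) if all $\delta_i\geqslant0$, and strictly diagonally dominant (SDD) if all $\delta_i>0$.

These conditions matter because they make the solution path monotone. Meinshausen proved this under the PCC ([10], Lemma 12). For the DD case, see [4] and ([5], Theorem 2). The Appendix proves the following form.

*Theorem 1:* Suppose that $\boldsymbol H$ is DD. For every $\boldsymbol y$ and all $\lambda>\lambda'>0$, if $u_i^*(\lambda)\neq0$, then $u_i^*(\lambda')$ has the same sign and

$$|u_i^*(\lambda')|\geqslant|u_i^*(\lambda)|+\delta_i(\lambda-\lambda').$$

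We now come to the main theorem and its new proof.

*Theorem 2 ([5], Theorem 3):* A matrix $\boldsymbol A$ of full column rank satisfies the PCC if and only if $\boldsymbol H=(\boldsymbol A^T\boldsymbol A)^{-1}$ is SDD.

*Proof:*

- PCC $\Rightarrow$ SDD (as in [5])

  Fix $i$. Take $b_i=1$ and, for $j\ne i$, choose $b_j$ so that $b_jh_{ij}=-|h_{ij}|$. Row $i$ of $(\boldsymbol B\boldsymbol G\boldsymbol B)^{-1}=\boldsymbol B\boldsymbol H\boldsymbol B$ then sums to $\delta_i$, so $\delta_i>0$.

- SDD $\Rightarrow$ PCC

  Replacing $\boldsymbol A$ by $\boldsymbol A\boldsymbol B$ changes no margin, so we may take $\boldsymbol B=\boldsymbol I$. Let $\boldsymbol d\in\mathbb R^n$ consist of the row sums of $(\boldsymbol G_S)^{-1}$ on $S$ and of zeros elsewhere, and put $\boldsymbol c=\boldsymbol G\boldsymbol d$. Then $c_i=1$ for $i\in S$, and $\boldsymbol d=\boldsymbol H\boldsymbol c$. At any index $i$ where $|c_i|$ is largest,

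  $$c_id_i=h_{ii}c_i^2+\sum_{j\ne i}h_{ij}c_ic_j\geqslant\delta_ic_i^2.\tag{2}$$

  The right side is positive, so $d_i\ne0$ and $i\in S$. The largest value is therefore $1$. Hence (2) applies to every $i\in S$, where it reads $d_i\geqslant\delta_i>0$. ∎

Three comments place this proof relative to earlier work.

First, $\boldsymbol d$ is the LARS direction up to scale, and $\boldsymbol c$ is the rate at which the correlations with the residual fall along it. The intermediate conclusion $\|\boldsymbol c\|_\infty=1$ is the slope bound, which [4] obtains from the proof of the boundary lemma of [11]. Here it comes from the first use of (2).

Second, the inheritance property needed in [5] becomes a consequence. If $\boldsymbol H$ is SDD, then $\boldsymbol A$ satisfies the PCC, and by definition so does any nonempty subset of its columns. The easy implication then shows that each $(\boldsymbol G_S)^{-1}$ is SDD.

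Third, when $\boldsymbol H$ is SDD, the proof shows that $\delta_i$ is exactly the minimum of the sum of row $i$ over all $\boldsymbol B$ and all $S\ni i$. This agrees with the known fact that margins of an SDD matrix do not decrease under Schur complementation [12].

## III. The Link With Mutual Coherence

In this section, $n\geqslant3$, the columns of $\boldsymbol A$ have unit norm, and $\mu=\max_{i\ne j}|g_{ij}|$ is the mutual coherence. At sparsity level $k=n-1$, the condition $k\leqslant(1+\mu^{-1})/2$ of Donoho and Tsaig [13] becomes $\mu\leqslant1/(2n-3)$.

Theorem 5 and Corollary 2 of [5] assert that $\boldsymbol H$ is SDD under this bound. At equality, only the DD conclusion stated in the preprint [14] is valid. This does not affect Theorem 2 above. Examining a largest entry gives the corrected statement.

*Theorem 3:* In the above setting, $\boldsymbol H$ is DD if $\mu\leqslant1/(2n-3)$, and the PCC holds if $\mu<1/(2n-3)$. For every $n\geqslant3$, the PCC can fail at equality.

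*Proof:* Assume $\mu\leqslant1/(2n-3)$, so that $(n-2)\mu<1$. Fix $i$, and let $t=\max_{j\ne i}|h_{ji}|$ be attained at $j$. The equation $(\boldsymbol G\boldsymbol H)_{ji}=0$ reads

$$h_{ji}=-g_{ji}h_{ii}-\sum_{v\ne i,j}g_{jv}h_{vi}.$$

Since $h_{ii}>0$, this gives $t\leqslant\mu h_{ii}+(n-2)\mu t$. By the symmetry of $\boldsymbol H$,

$$\delta_i\geqslant h_{ii}-(n-1)t\geqslant h_{ii}\,\frac{1-(2n-3)\mu}{1-(n-2)\mu}.$$

Together with Theorem 2, this proves the first two claims.

For the last claim, let $\mu=1/(2n-3)$ and $\boldsymbol G=(1+\mu)\boldsymbol I-\mu\boldsymbol 1\boldsymbol 1^T$, where $\boldsymbol 1$ is the all-ones vector. This matrix has unit diagonal and positive eigenvalues $1+\mu$ and $1-(n-1)\mu$, so it is a Gram matrix with coherence $\mu$. Multiplication confirms that

$$\boldsymbol H=\frac1{1+\mu}\left(\boldsymbol I+\frac{\boldsymbol 1\boldsymbol 1^T}{n-2}\right).$$

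Every margin is zero, so the PCC fails by Theorem 2. ∎

## IV. Conclusion

For matrices of full column rank, we gave a direct proof that the PCC is equivalent to strict diagonal dominance of the inverse Gram matrix. Inequality (2) first locates the largest correlation rate in the active set, and then gives the positivity of every row sum. It replaces the block inversion, the elimination estimate and the induction of the earlier proof.

## Appendix

Inequality (2) holds for any pair $\boldsymbol d=\boldsymbol H\boldsymbol c$ at any index maximizing $|c_i|$. We apply it to the difference of two solutions of (1), without using the piecewise linearity of the path.

*Proof of Theorem 1:* Write $\boldsymbol x=\boldsymbol A^T\boldsymbol y$, $\boldsymbol u=\boldsymbol u^*(\lambda)$ and $\boldsymbol r=\boldsymbol x-\boldsymbol G\boldsymbol u$. The optimality conditions of (1) are

$$\|\boldsymbol r\|_\infty\leqslant\lambda,\qquad r_j=\lambda\operatorname{sign}(u_j)\ \text{ whenever }u_j\ne0.\tag{3}$$

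Define $\boldsymbol u'$ and $\boldsymbol r'$ likewise for $\lambda'$. Put $\Delta=\lambda-\lambda'$, $\boldsymbol d=\boldsymbol u'-\boldsymbol u$ and $\boldsymbol c=\boldsymbol r-\boldsymbol r'$, so that $\boldsymbol d=\boldsymbol H\boldsymbol c$.

Suppose first that $\boldsymbol H$ is SDD. We claim that $\|\boldsymbol c\|_\infty\leqslant\Delta$. If $\boldsymbol c\ne\boldsymbol 0$, let $j$ maximize $|c_j|$ and let $s=\operatorname{sign}(c_j)$. By (2), $sd_j>0$, so $su_j<0$ or $su'_j>0$. In the first case, (3) gives $|c_j|=-\lambda-sr'_j\leqslant-\Delta$, which is impossible. In the second, it gives $|c_j|=sr_j-\lambda'\leqslant\Delta$, as claimed.

Now let $u_i\ne0$ and $\sigma=\operatorname{sign}(u_i)$. By (3), $\sigma c_i=\lambda-\sigma r'_i\geqslant\Delta$. Thus $\sigma c_i=\Delta=\|\boldsymbol c\|_\infty$, and (2) yields $\sigma d_i\geqslant\delta_i\Delta$, that is,

$$\sigma u'_i\geqslant|u_i|+\delta_i\Delta.\tag{4}$$

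This is the required statement.

If $\boldsymbol H$ is only DD, let $\boldsymbol u_\varepsilon$ minimize

$$F_\varepsilon(\boldsymbol v)=\tfrac12\boldsymbol v^T(\boldsymbol H+\varepsilon\boldsymbol I)^{-1}\boldsymbol v-\boldsymbol x^T\boldsymbol v+\lambda\|\boldsymbol v\|_1$$

for $\varepsilon>0$, and define $\boldsymbol u'_\varepsilon$ likewise for $\lambda'$. The preceding argument applies to these minimizers, since $\boldsymbol H+\varepsilon\boldsymbol I$ is SDD with margins $\delta_i+\varepsilon$.

The optimality conditions give $\boldsymbol u_\varepsilon=(\boldsymbol H+\varepsilon\boldsymbol I)(\boldsymbol x-\boldsymbol r_\varepsilon)$ with $\|\boldsymbol r_\varepsilon\|_\infty\leqslant\lambda$, so $\boldsymbol u_\varepsilon$ stays bounded as $\varepsilon\to0$. Passing to the limit in $F_\varepsilon(\boldsymbol u_\varepsilon)\leqslant F_\varepsilon(\boldsymbol v)$ shows that every limit point minimizes $F_0$, which is the objective of (1) up to a constant. Hence $\boldsymbol u_\varepsilon\to\boldsymbol u$, and similarly $\boldsymbol u'_\varepsilon\to\boldsymbol u'$. If $u_i\neq0$, the $i$-th entry of $\boldsymbol u_\varepsilon$ has sign $\sigma$ for small $\varepsilon$, and (4) follows in the limit. ∎
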